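\documentclass[10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\mL}{\mathrm{L}}
\newcommand{\var}{\mathbb{V}\mathrm{ar}}
\newcommand{\Pb}{\overline\Phi}

\begin{document}

\title{Elementary Efficiency Proofs for Tail Estimators\\
of Sums of Dependent Log-Normals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the efficiency theorems of Botev, Salomone and
Mackinlay for Monte Carlo estimators of the distribution of a sum of dependent
log-normals. The main theorem states that their stratified right-tail estimator
has relative error $\OO(\ln\gamma)$ at the threshold $\gamma$. We derive it from
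one midpoint inequality and one expansion of a square. For the left-tail
estimator we replace a multivariate Laplace expansion by the volume of a box,
and improve the bound from $\OO((-\ln\gamma)^{d+1})$ to $\OO((-\ln\gamma)^{d})$.
The estimators are unchanged, and both bounds hold for every mean vector and
every positive definite covariance matrix. The only asymptotic results we quote
are the tails of the univariate normal and chi distributions.
\end{abstract}

\noindent\textbf{Keywords:} log-normal distribution, rare-event simulation,
logarithmic efficiency, exponential tilting, dominating point.

\section{Introduction}

Portfolio values, the averages underlying Asian options, and interference in
wireless networks are all modelled by sums of log-normals (SLN). Since the SLN
distribution has no closed form, its tails are usually computed by simulation.

The right-tail asymptotics were found by Asmussen and Rojas-Nandayapa
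\cite{AR}, and efficient estimators followed in \cite{ABJR,KH}. For the left
tail, Gulisashvili and Tankov \cite{GT} obtained both the asymptotics and a
logarithmically efficient estimator, under a nondegeneracy condition on the
covariance. Alouini et al.\ \cite{ABKT} achieved vanishing relative error when a
single summand governs the left tail.

Botev, Salomone and Mackinlay \cite{BSM} proposed estimators for both tails in
which the change of measure is found by numerical optimization (see also Botev
and L'Ecuyer \cite{BL} for the right tail). They state three efficiency
theorems, and we know of no simpler proofs than theirs.\footnote{All theorem
numbers and remarks concerning \cite{BSM} refer to the arXiv text. Our Theorems
1--3 are numbered as they are there.} We prove all three, as follows.

\paragraph{Cdf estimator.}
The proof in \cite{BSM} bounds the second moment by Jensen's inequality, and
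then quotes the asymptotic formula of \cite{GT} for the cumulative distribution
function (cdf). We keep the first step. For the second, we fit a box inside the
rare event, next to its most likely point. This needs no nondegeneracy
condition.

\paragraph{Right tail estimator.}
The proof of this theorem, which we regard as the main one, passes in
\cite{BSM} through three lemmas, the Karush--Kuhn--Tucker conditions of a
non-convex program, and the multivariate Gaussian tail asymptotics of \cite{HH}.
We use none of these. We compare the optimal tilt with two kinds of feasible
point, a translated midpoint and one explicit vector, and we never need the
asymptotics of the probability being estimated.

\medskip
The underlying idea of working at the most likely point of a convex set is the
classical method of dominating points \cite{Ney,SB}. The proportions of our box
are those familiar from Laplace's method in reliability theory
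\cite{Breitung,WKT}.

Section~\ref{sec:cdf} treats the left tail and Section~\ref{sec:right} the right
tail. The two can be read independently. Proofs not given there are in the
appendix.

\section{Cumulative Distribution Function}
\label{sec:cdf}

Let $\bv Y\sim\mathsf N(\bv\nu,\Sigma)$ in $\mathbb R^d$, with $\Sigma$ positive
definite, and put
\[
X_i=\exp(Y_i),\qquad S=X_1+\cdots+X_d,\qquad
\sigma_i^2=\Sigma_{ii},\qquad \sigma=\max_i\sigma_i .
\]
As in \cite{BSM}, the \emph{relative error} of an unbiased estimator $\hat\ell$
of $\ell$ is $\var(\hat\ell)/\ell^2$. The estimator is \emph{logarithmically
efficient} if $\ln\EE\hat\ell^2/\ln\ell\to2$.\footnote{We write $\Phi$ for the
standard normal cdf, $\Pb=1-\Phi$, and $f\simeq g$ for $f/g\to1$. The Euclidean
norm is $|\cdot|$. Constants in $\OO(\cdot)$ and $\Theta(\cdot)$ depend only on
$d,\bv\nu,\Sigma$. We set $0\ln0=0$ and $\max\emptyset=-\infty$.}

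In this section $\ell=\PP(S\le\gamma)$ and $\gamma\downarrow0$. Write
$\bv Y=\bv\nu+\mL\bv Z$, where $\mL$ is the lower triangular Cholesky factor of
$\Sigma$ and $\bv Z\sim\mathsf N(\bv0,\mathrm I)$. The event $\{S\le\gamma\}$
becomes $\{\bv Z\in\mathcal C\}$, where
\[
\mathcal C=\{\bv z:\Lambda(\bv z)\le\ln\gamma\},\qquad
\Lambda(\bv z)=\ln\sum_i\exp\big(\nu_i+(\mL\bv z)_i\big).
\]
Given $\bv\mu\in\mathbb R^d$, the sampler of \cite{BSM} draws $Z_1,\ldots,Z_d$
in turn. It takes $Z_j$ from $\mathsf N(\mu_j,1)$ truncated to
$(-\infty,\alpha_j)$, where $\alpha_j=\alpha_j(Z_1,\ldots,Z_{j-1})$ is the value
of $Z_j$ at which $X_1+\cdots+X_j=\gamma$. The sampling density is positive
exactly on the interior of $\mathcal C$, so the likelihood ratio
\begin{equation}
\label{left est}
\hat\ell_{\bv\mu}=\exp\Big(\frac{|\bv\mu|^2}{2}-\bv\mu^\top\bv Z\Big)
\prod_{j=1}^d\Phi(\alpha_j-\mu_j)
\end{equation}
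is unbiased for $\ell$. Moments of an estimator are always taken under its own
sampling law. For some covariance matrices no tilt is needed.

\begin{thm}[Vanishing Relative Error]
\label{thm:vre}
If $\Sigma_{11}<\Sigma_{1j}$ for all $j\ne1$, then
$\var(\hat\ell_{\bv0})/\ell^2\to0$ as $\gamma\downarrow0$.
\end{thm}

For general $\Sigma$, let $\mathcal W$ be the set of probability vectors in
$\mathbb R^d$, and let $(\bv w^*,\bv\mu^*)$ be any minimizer over
$\mathcal W\times\mathbb R^d$ of
\begin{equation}
\label{J}
J(\bv w,\bv\mu)=|\bv\mu|^2+\ln\Pb\left(
\frac{\bv w^\top(\bv\nu-\mL\bv\mu)-\ln\gamma-\bv w^\top\ln\bv w}
{\sqrt{\bv w^\top\Sigma\bv w}}\right).
\end{equation}

\begin{thm}[Logarithmic Efficiency in the Left Tail]
\label{thm:left}
The estimator $\hat\ell_{\bv\mu^*}$ is logarithmically efficient as
$\gamma\downarrow0$, and
\[
\EE\hat\ell_{\bv\mu^*}^2/\ell^2=\OO\big((-\ln\gamma)^{d}\big).
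\]
\end{thm}

The exponent stated in \cite{BSM} is $d+1$. The proof there relies on
\cite[Theorem 1]{GT}, which assumes that the minimizer $\bar{\bv w}$ of
$\bv w^\top\Sigma\bv w$ over $\mathcal W$ satisfies
$(\Sigma\bar{\bv w})_i\ne\bar{\bv w}^\top\Sigma\bar{\bv w}$ whenever
$\bar w_i=0$. (Under this assumption, \cite{GT} obtain an exponent of at most $d$
for their own estimator.) The assumption fails for the Black--Scholes covariance
$\Sigma_{ij}=\min(\tau_i,\tau_j)$ with $0<\tau_1<\cdots<\tau_d$ and $d\ge2$,
where $\bar{\bv w}=\bv e_1$ and $\Sigma\bar{\bv w}=\tau_1\bv1$. Our proof covers
this case too.

\section{Estimation of the Right Tail}
\label{sec:right}

Now let $\ell=\PP(S>\gamma)$ and $\gamma\uparrow\infty$. Put $M=\max_iX_i$ and
$\|\bv x\|^2=\bv x^\top\Sigma^{-1}\bv x$, and define
\[
t_k=\frac{\ln\gamma-\nu_k}{\sigma_k},\qquad
p_k=\PP(X_k>\gamma)=\Pb(t_k),\qquad
\ell_{\rm as}=p_1+\cdots+p_d .
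\]

\subsection{Stratified Estimator}

As in \cite{AK}, the event is split according to which summand is largest. The
estimator of $\PP(S>\gamma,X_k=M)$ in \cite{BSM} is
\begin{equation}
\label{right est}
\hat h_k=\exp\Big(\frac{\|\bv\mu\|^2}{2}
-\bv\mu^\top\Sigma^{-1}(\bv Y-\bv\nu)\Big)\II\{S>\gamma,X_k=M\},
\qquad \bv Y\sim\mathsf N(\bv\nu+\bv\mu,\Sigma).
\end{equation}
The tilt $\bv\mu$ depends on $k$ and $\gamma$. It is any minimizer of
$\|\bv x\|$ over the closed set $\mathcal F$ of all $\bv x$ such that
\begin{align}
\exp(x_k+\nu_k)+\sum_{j\ne k}\exp(x_j+\nu_j+\sigma_j^2/2)&\ge\gamma,
\label{g1}\\
x_k+\nu_k+\sigma_k^2/2&\ge\max_{j\ne k}\{x_j+\nu_j+\sigma_j^2/2\}.
\label{g2}
\end{align}
With mutually independent copies $\hat h_{k,i}$ of the $\hat h_k$, the
stratified estimator is
\[
\hat\ell=\sum_{k=1}^d\frac1{n_k}\sum_{i=1}^{n_k}\hat h_{k,i}.
\]

\begin{thm}[Logarithmic Efficiency in the Right Tail]
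\label{thm:right}
Let $n\ge1$, and let $n_k$ be the proportional allocation $np_k/\ell_{\rm as}$,
rounded up. Then $\hat\ell$ is unbiased and logarithmically efficient as
$\gamma\uparrow\infty$, and
\[
n\var(\hat\ell)/\ell^2=\OO(\ln\gamma).
\]
\end{thm}

\begin{proof}
The exponential in \eqref{right est} is the likelihood ratio, and ties for the
maximum have probability zero, so $\hat\ell$ is unbiased. Since $S\ge X_k$, we
have $p_k\le\ell$ and $\ell_{\rm as}\le d\ell$. Hence
\begin{equation}
\label{var}
\frac{n\var(\hat\ell)}{\ell^2}
\le\frac{\ell_{\rm as}}{\ell^2}\sum_{k=1}^d\frac{\EE\hat h_k^2}{p_k}
\le d\sum_{k=1}^d\frac{\EE\hat h_k^2}{p_k^2}\cdot\frac{p_k}{\ell}.
\end{equation}
If $\sigma_k<\sigma$, then $p_k/\ell\le p_k/\max_jp_j$ decays faster than any
power of $\gamma$, because $\ln p_j\simeq-\ln^2(\gamma)/(2\sigma_j^2)$. The
$k$-th term therefore tends to zero, by part 1 of Lemma~\ref{lem} below. If
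$\sigma_k=\sigma$, the $k$-th term is $\OO(\ln\gamma)$ by part 2.

Finally, $\ell\le\sum_k\PP(X_k>\gamma/d)$, so $-\ln\ell$ grows at least like
$\ln^2\gamma$. As $1\le\EE\hat\ell^2/\ell^2=\OO(\ln\gamma)$, logarithmic
efficiency follows.
\end{proof}

The bound \eqref{var} also holds for the randomized variant in which each of
the $n$ replications picks $k$ with probability $p_k/\ell_{\rm as}$ and returns
$\hat h_k\ell_{\rm as}/p_k$. The following lemma is proved in the appendix.

\begin{lem}[Second Moment of $\hat h_k$]
\label{lem}
As $\gamma\uparrow\infty$:
\begin{enumerate}
\item for every $k$, we have $\EE\hat h_k^2/p_k^2\le\gamma^{\OO(1)}$;
\item if $\sigma_k=\sigma$, then $\EE\hat h_k^2/p_k^2=\OO(\ln\gamma)$.
\end{enumerate}
\end{lem}

Part 1 holds because the $k$-th stratum and $\mathcal F$ agree with one convex
polyhedron up to a bounded shift. Part 2 reflects the single big jump of
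\cite{AR}: near the most likely point of the stratum, the other summands are
$\OO(\gamma^\beta)$ for some $\beta<1$. The same calculation locates both the
tilt and the relevant samples.

\subsection{Comparison with the Original Proof}

The argument in \cite{BSM} treats all strata alike, through the relation
$\PP(S>\gamma,X_k=M)\simeq p_k$ of \cite[Lemma 2]{BSM}. This relation can fail
when $\sigma_k<\sigma$. For example, let $Y_1=Z_1$ and $Y_2=2Z_1+Z_2$, with
$Z_1,Z_2$ independent standard normals. Then
\[
\PP(S>\gamma,X_1=M)\le\PP\big(Z_1>\ln(\gamma/2),\,Z_2\le-Z_1\big)
\le\Pb(\ln(\gamma/2))^2=o(p_1).
\]
Theorem~\ref{thm:right} is nevertheless true as stated, because a crude bound
suffices for such strata. The original argument also substitutes an asymptotic
approximation of the tilt into the second moment. Lemma~\ref{lem} concerns the
exact minimizer, so there is no substitution to justify.

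\section{Conclusions}

The three efficiency theorems of \cite{BSM} follow from elementary geometry and
one-dimensional tail estimates. In both tails, it is enough to test the
optimization program at well-chosen points and to bound the target probability
from below. The lower bound is the probability of a box in the left tail, and
of a half-space in the right tail. We have not addressed the separate claim of
second-order efficiency in \cite[Corollary 2]{BSM}.

\appendix
\section*{Appendix}

We use the standard estimates, as $t\uparrow\infty$,
\begin{equation}
\label{tails}
\Pb\big(t+o(1/t)\big)\simeq\Pb(t)\simeq\frac{e^{-t^2/2}}{t\sqrt{2\pi}},
\qquad
\PP(\|\bv G\|>t)=e^{-t^2/2+\OO(\ln t)},
\end{equation}
where $\bv G\sim\mathsf N(\bv0,\Sigma)$, so that $\|\bv G\|^2\sim\chi_d^2$. Also,
completing the square in the Gaussian density gives, for every Borel set
$\mathcal A$,
\begin{equation}
\label{shift}
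\EE\Big[\exp\Big(\frac{\|\bv\mu\|^2}{2}-\bv\mu^\top\Sigma^{-1}\bv G\Big)
\II\{\bv G\in\mathcal A\}\Big]
=e^{\|\bv\mu\|^2}\,\PP(\bv G-\bv\mu\in\mathcal A).
\end{equation}
Throughout, $|\ln\gamma|$ is assumed to be sufficiently large.

\subsection*{Proof of Theorem~\ref{thm:vre}}

\begin{proof}
Let $p=\PP(X_1\le\gamma)=\Phi(\alpha_1)$. As noted in \cite{BSM},
$\hat\ell_{\bv0}\le p$, so it suffices to show that $\ell\ge(1-o(1))p$.
Following \cite[Proposition 1]{GT}, we regress on $Y_1$. For $j>1$ write
$Y_j=b_jY_1+W_j$, where $b_j=\Sigma_{1j}/\Sigma_{11}>1$ and $(W_j)_{j>1}$ is
independent of $Y_1$. Fix $b>1$ smaller than all the $b_j$. Then
\[
\ell\ge\PP(X_1\le\gamma-\gamma^b)\;
\PP\Big(\sum_{j>1}\gamma^{b_j}e^{W_j}\le\gamma^b\Big).
\]
The second factor tends to one. The first is $\simeq p$ by \eqref{tails},
because $\ln(\gamma-\gamma^b)=\ln\gamma+\OO(\gamma^{b-1})$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:left}}

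\begin{proof}
Let $\bv z$ be the point of $\mathcal C$ nearest to the origin, and put
$t=|\bv z|$. Since $\Lambda$ is Lipschitz and
$\mL^{-1}(\ln(\gamma/d)\bv1-\bv\nu)\in\mathcal C$, we have
$t=\Theta(-\ln\gamma)$. In particular $t>0$, so $\Lambda(\bv z)=\ln\gamma$, and
the vector $\bv w=\exp(\bv\nu+\mL\bv z)/\gamma$ lies in $\mathcal W$. At the
nearest point, the outward normal of $\mathcal C$ points to the origin:
\begin{equation}
\label{normal}
\nabla\Lambda(\bv z)=\mL^\top\bv w=-s\bv z/t,\qquad
s=\sqrt{\bv w^\top\Sigma\bv w}.
\end{equation}
By compactness of $\mathcal W$, we have $s\ge s_0$ for a constant $s_0>0$.

First we bound the second moment, starting as in \cite{BSM}. Drop the product
in \eqref{left est} and apply \eqref{shift} with identity covariance. Then use
Jensen's inequality in the form
$\Lambda(\bv x)\ge(\bv w^*)^\top(\bv\nu+\mL\bv x)-(\bv w^*)^\top\ln\bv w^*$.
This gives
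\[
\EE\hat\ell_{\bv\mu^*}^2
\le e^{|\bv\mu^*|^2}\PP(\bv Z-\bv\mu^*\in\mathcal C)
\le e^{J(\bv w^*,\bv\mu^*)}\le e^{J(\bv w,\bv z)} .
\]
Since $\ln\bv w=\bv\nu+\mL\bv z-\ln(\gamma)\bv1$, the numerator in \eqref{J} at
$(\bv w,\bv z)$ equals $-2\bv w^\top\mL\bv z=2st$. Therefore
\begin{equation}
\label{upper}
\EE\hat\ell_{\bv\mu^*}^2\le e^{t^2}\Pb(2t)=\OO(t^{-1}e^{-t^2}).
\end{equation}

Next we bound $\ell$ from below. At any point, the second derivative of
$\Lambda$ along $\bv h$ is the variance of the numbers $(\mL\bv h)_i$ under some
probability vector, so it is at most $\sigma^2|\bv h|^2$. Take orthonormal
coordinates for $\bv h$ with the first axis along $\bv z$. By \eqref{normal} and
Taylor's theorem,
\[
\Lambda(\bv z+\bv h)\le\ln\gamma-sh_1+\sigma^2|\bv h|^2/2 .
\]
Let $\bv h$ range over the box
$[1/t,2/t]\times[0,\varepsilon/\sqrt t\,]^{d-1}$, where
$\varepsilon^2=s_0/(d\sigma^2)$. There $|\bv h|^2\le d\varepsilon^2/t$, so
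$\bv z+\bv h\in\mathcal C$ and $|\bv z+\bv h|^2=t^2+2th_1+|\bv h|^2\le t^2+5$.
Integrating the standard normal density over these points gives
\begin{equation}
\label{lower}
\ell\ge(2\pi)^{-d/2}\varepsilon^{d-1}t^{-(d+1)/2}e^{-(t^2+5)/2}.
\end{equation}
By \eqref{upper} and \eqref{lower},
$1\le\EE\hat\ell_{\bv\mu^*}^2/\ell^2=\OO(t^d)$. Logarithmic efficiency follows,
because $-\ln\ell\ge-\ln\PP(X_1\le\gamma)=\Theta(t^2)$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem}}

\begin{proof}
Fix $k$, and write $u=\ln\gamma$, $t=t_k$ and $r=\|\bv\mu\|$. Let $\mathcal A$
be the set of values of $\bv Y-\bv\nu$ for which $S>\gamma$ and $X_k=M$. By
\eqref{shift},
\begin{equation}
\label{moment}
\EE\hat h_k^2=e^{r^2}\,\PP(\bv G-\bv\mu\in\mathcal A).
\end{equation}

\emph{Part 1.} Let $\bv e_k$ be the $k$-th unit vector, and consider the convex
set
\[
\mathcal K=\{\bv x:\ x_k\ge u,\ x_k\ge x_j\text{ for all }j\ne k\}.
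\]
With the constant $c=\ln d+2\max_i|\nu_i|+\sigma^2/2$, we have
\begin{equation}
\label{sandwich}
\mathcal K+c\bv e_k\subseteq\mathcal F,\qquad
\mathcal A\cup\mathcal F\subseteq\mathcal K-c\bv e_k .
\end{equation}
The first inclusion is immediate from \eqref{g1} and \eqref{g2}. The second
holds because, on both $\mathcal A$ and $\mathcal F$, the number
$x_k+\nu_k+\sigma^2/2$ is at least $\ln(\gamma/d)$ and at least every
$x_j+\nu_j$.

Let $\bv x\in\mathcal A$. By \eqref{sandwich} and convexity, the point
$(\bv x+\bv\mu)/2+2c\bv e_k$ lies in $\mathcal F$, so its norm is at least $r$.
Thus $\|\bv x+\bv\mu\|\ge2r-4c\|\bv e_k\|$. Moreover, Cauchy--Schwarz and
\eqref{sandwich} give $r\ge\mu_k/\sigma_k\ge t-\OO(1)$. By \eqref{moment} and
\eqref{tails},
\[
\EE\hat h_k^2\le e^{r^2}\,\PP\big(\|\bv G\|\ge2r-\OO(1)\big)
\le e^{-r^2+\OO(r)}\le e^{-t^2+\OO(t)}=\gamma^{\OO(1)}p_k^2 .
\]

\emph{Part 2.} Suppose that $\sigma_k=\sigma$, and put
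$\bv v=\Sigma\bv e_k/\sigma^2$. Then $v_k=1$, while positive definiteness gives
$v_j<\sigma_j/\sigma\le1$ for $j\ne k$. Hence the vector $(u-\nu_k)\bv v$, which
is the approximate tilt of \cite{BSM}, lies in $\mathcal F$ for large $u$. Its
norm is $t$, so $r\le t$.

Expanding the square gives
$\|\bv y-a\bv v\|^2=\|\bv y\|^2+(a^2-2ay_k)/\sigma^2$. For $a\in\{u,2u\}$ it
follows that
\begin{equation}
\label{local}
\|\bv y\|\le a/\sigma+\OO(1)\ \text{ and }\ y_k\ge a-2c
\quad\Longrightarrow\quad \bv y=a\bv v+\OO(\sqrt u).
\end{equation}
Let $\mathcal A'=\{\bv x\in\mathcal A:\|\bv x+\bv\mu\|\le2t+1\}$. By
\eqref{sandwich}, we may apply \eqref{local} to $\bv y=\bv\mu$ with $a=u$, and
to $\bv y=\bv x+\bv\mu$ with $a=2u$ for each $\bv x\in\mathcal A'$. Subtracting,
we obtain
\[
\bv x=u\bv v+\OO(\sqrt u)\qquad
\text{uniformly for }\bv x\in\mathcal A'\cup\{\bv\mu\}.
\]
Fix $\beta<1$ larger than all the $v_j$ with $j\ne k$. Every
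$\bv x\in\mathcal A'\cup\{\bv\mu\}$ satisfies \eqref{g1}, and its terms with
$j\ne k$ are $\OO(\gamma^\beta)$. Hence
$\exp(x_k+\nu_k)\ge\gamma-\OO(\gamma^\beta)$, that is,
$x_k/\sigma\ge t-\OO(\gamma^{\beta-1})$.

Adding these bounds for $\bv G-\bv\mu$ and for $\bv\mu$, we see that
$\bv G-\bv\mu\in\mathcal A'$ implies $G_k/\sigma\ge2t-\OO(\gamma^{\beta-1})$. By
\eqref{moment} and \eqref{tails},
\[
\EE\hat h_k^2\le e^{t^2}\Big[\Pb\big(2t-\OO(\gamma^{\beta-1})\big)
+\PP(\|\bv G\|>2t+1)\Big]=\OO(t^{-1}e^{-t^2})=\OO(t\,p_k^2).
\]
Since $t=\OO(\ln\gamma)$, this proves part 2.
\end{proof}

\end{document}
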